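# The Critical Sample Size for Isomorphic Coordinate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett and Mendelson showed that, at a fixed sample size, the property that a random coordinate projection is an $\epsilon$-isomorphism has a sharp threshold in $\epsilon$. We ask whether it has a sharp threshold in the sample size. For general classes it does not. We prove that it does for the squares of any bounded finite-dimensional subspace of $L_2$, under essentially their hypothesis. The main step is a dimension-free comparison between the errors of a sample covariance matrix at two sample sizes, with leading constant arbitrarily close to one. It also yields the rate $\sqrt{d/n}$ for estimating the covariance of an isotropic vector of norm $O(\sqrt d)$ whose marginals have bounded moments of some order $p>2$.

**Keywords:** empirical processes, isomorphic coordinate projections, sharp thresholds, covariance estimation.

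## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent with law $P$, and let $F$ be a class of nonnegative functions, each of expectation one. Write $\mathbb E_nf=n^{-1}\sum_{i\le n}f(X_i)$ and $\|P-P_n\|_F=\sup_{f\in F}|\mathbb Ef-\mathbb E_nf|$. Following Bartlett and Mendelson [2], we call the coordinate projection $\Pi_n:f\mapsto(f(X_1),\dots,f(X_n))$ an *$\epsilon$-isomorphism* if $\|P-P_n\|_F\le\epsilon$. Their structural bound for the empirical minimizer rests on this notion.

Put $b=\sup_F\|f\|_\infty$ and $\sigma^2=\sup_F\mathbb Ef^2$. Two sample sizes are attached to $F$ and $0<\epsilon<1$:
$$n_0=\max\Big\{\frac b\epsilon,\frac{\sigma^2}{\epsilon^2}\Big\},\qquad n_*=\min\{n:\mathbb E\|P-P_n\|_F\le\epsilon\}.$$
The first is what Bernstein's inequality requires for a single function, and the second concerns the whole class. The following is the case $\lambda=\beta=1$ of [2, Theorem 2.7].

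**Theorem 1.1** *For some absolute constant $C$, whenever $0<\theta<1$, $x>0$ and $n\ge Cxn_0/\theta^2$:*

1. *If $\mathbb E\|P-P_n\|_F\ge(1+\theta)\epsilon$, then $\Pi_n$ is an $\epsilon$-isomorphism with probability at most $e^{-x}$.*
2. *If $\mathbb E\|P-P_n\|_F\le(1-\theta)\epsilon$, then it is one with probability at least $1-e^{-x}$.*

This is a sharp threshold in the accuracy. Usually, however, the accuracy is prescribed and one chooses the sample size. Can the two conditions be replaced by $n\le(1-\theta)n_*$ and $n\ge(1+\theta)n_*$?

The difficulty is that $\mathbb E\|P-P_n\|_F$, although nonincreasing, need not decrease at any definite rate. It can stall for arbitrarily long, and for general classes the answer is no (Section 4).

We show that the answer is yes in the basic case of the embedding problems mentioned in [2]: that of a *subspace class*
$$F=\{g^2:g\in E,\ \mathbb Eg^2=1\},$$
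where $E\subset L_2(P)$ is any finite-dimensional space of bounded functions. The only addition to the hypothesis of Theorem 1.1 is $x\ge\log(e/\theta)$. Thus the threshold is sharp whenever $n_*/n_0\to\infty$.

The reason is that for these classes, for all $m\le n$ and $0<\alpha\le1$,
$$\sqrt n\,\mathbb E\|P-P_n\|_F\le(1+\alpha)\sqrt m\,\mathbb E\sup_{f\in F}(\mathbb E_mf-\mathbb Ef)+C\sigma\sqrt{\log(e/\alpha)}+\frac{Cb}{\alpha\sqrt m}.\tag{1.1}$$
Up to remainders of the kind found in Talagrand's inequality, the error falls at least as fast as $n^{-1/2}$ from every starting point, and the upper deviation controls the lower one. The dimension $d$ of $E$ does not appear.

For a subspace class, $\|P-P_n\|_F$ is the operator norm error of the sample covariance of an isotropic vector. When its limit can be computed, as for independent coordinates [1] or log-concave vectors [8], a sharp threshold can be read from the formula. In general there is no formula. Rudelson's theorem [12] gives $n_*\le Cb\log(2d)/\epsilon^2$, where the logarithm is sometimes needed and sometimes not. The universality theorems of Brailovskaya and van Handel [7], and Tropp's comparison theorem for the smallest eigenvalue [16], have leading constant one. Their remainders carry powers of $\log d$, however, and at $n=n_*$ they can be as large as the error itself. The closest comparison between two sample sizes that we know is the extrapolation argument of Bourgain and Tzafriri [5] for random submatrices, which loses constants and uses moments of order $\log d$. Finally, being an $\epsilon$-isomorphism is not a monotone property of the sample, so Friedgut's criterion [9] does not apply directly.

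Our method also improves two known estimates. It removes the dimension from the remainder in Tropp's theorem for isotropic sample covariance matrices. And for isotropic vectors of norm $O(\sqrt d)$, it extends the rate $\sqrt{d/n}$, which Tikhomirov [15] obtained under marginal moments of order $p>4$, to every $p>2$.

The proof has two steps. We first show that certain expected traces are exactly monotone in the Poissonized sample size. This uses the sign of a third derivative of a trace function. Such signs are the subject of the theorems of Stahl [14] and Heinävaara [10], and the idea of using them to compare random matrices is Tropp's [16]. The test functions are those of Bentkus's scalar inequalities [3]. We then pass from traces to extreme eigenvalues without the usual factor $d$. This is possible because the summands have rank one, so that displacing $k$ eigenvalues has probability exponentially small in $k$.

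### 1.1 Concentration inequalities

We use Bousquet's form of Talagrand's inequality [6] and the accompanying variance bound (see [4, Chapters 11 and 12]).

**Theorem 1.2** *Let $H$ be a countable class of centered functions bounded in absolute value by $\kappa$. Let $Z=\sup_{h\in H}\sum_{i\le n}h(X_i)$ and $w\ge n\sup_H\mathbb Eh^2$. Then $\operatorname{var}Z\le w+2\kappa\mathbb EZ$, and for $y>0$,*
$$\Pr\{Z\ge\mathbb EZ+y\}\le\exp\Big(-\frac{y^2}{2w+4\kappa\mathbb EZ+\kappa y}\Big).$$

The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $\|M\|$ is its operator norm. We write $\operatorname{tr}(M-a)_+^2=\sum_k(\lambda_k(M)-a)_+^2$. The letters $C,c$ stand for positive absolute constants, not always the same ones.

## 2 Comparing two sample sizes

In this section we drop the normalization $\mathbb Ef=1$. Let $\phi$ be a bounded measurable map into $\mathbb R^d$, not almost surely zero, and let
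$$F=\{\langle\phi(\cdot),u\rangle^2:|u|=1\}.$$
Subspace classes arise when the coordinates of $\phi$ form an orthonormal basis of $E$. Define $b$ and $\sigma$ as before, and put
$$A=\phi(X)\phi(X)^T,\qquad A_i=\phi(X_i)\phi(X_i)^T,\qquad\Sigma=\mathbb EA,\qquad\Sigma_n=\frac1n\sum_{i\le n}A_i.$$
Then $|\phi|^2\le b$, $\|\Sigma\|\le\sigma$ and $\|P-P_n\|_F=\|\Sigma_n-\Sigma\|$. The expected one-sided deviations are
$$\xi_n^+=\mathbb E\lambda_1(\Sigma_n-\Sigma),\qquad\xi_n^-=\mathbb E\lambda_1(\Sigma-\Sigma_n).$$
For a subspace class, $\xi_n^-$ is the quantity $\xi_n(1)$ of [2]. Finally, let $\gamma=\mathbb E\sup_FG_f$, where $G$ is the centered Gaussian process with $\mathbb EG_fG_{f'}=\mathbb Eff'$.

**Theorem 2.1** *For all $m\le n$ and $0<\alpha\le1$,*
$$\max\big\{\sqrt n\,\mathbb E\|\Sigma_n-\Sigma\|,\ \gamma\big\}\le(1+\alpha)\sqrt m\,\xi_m^++C\sigma\sqrt{\log(e/\alpha)}+\frac{Cb}{\alpha\sqrt m},\tag{2.1}$$
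$$\sqrt n\,\xi_n^-\le(1+\alpha)\gamma+C\sigma\sqrt{\log(e/\alpha)}.\tag{2.2}$$

Since $\gamma\le(\mathbb E|\phi|^4)^{1/2}\le d\sigma$, the choice $\alpha=1/d$ in (2.2) gives the remainder of order $\sigma\sqrt{\log(2d)}$ found in [16]. For fixed $\alpha$ the remainder is $O(\sigma)$.

### 2.1 A monotone family of random matrices

For real $t\ne0$, let $N$ be a Poisson variable of mean $t^{-2}$, independent of the sample, and set
$$Y_t=t\sum_{i\le N}A_i-\frac1t\Sigma.$$
Let $Y_0$ be the centered Gaussian symmetric matrix with $\mathbb E(\operatorname{tr}MY_0)^2=\mathbb E(\operatorname{tr}MA)^2$ for every symmetric $M$. All the $Y_t$ are centered and have the same covariance. In particular $\mathbb EY_t^2=\mathbb EA^2$. Also, $Y_{-t}$ is distributed as $-Y_t$, and $\mathbb E\lambda_1(Y_0)=\gamma$.

The following routine lemma, proved in the appendix, relates this family to samples of fixed size.

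**Lemma 2.2** *If $h(M)$ is one of $\lambda_1(M)$, $\lambda_1(-M)$ and $\|M\|$, then*
$$\big|\mathbb Eh(Y_{1/\sqrt n})-\sqrt n\,\mathbb Eh(\Sigma_n-\Sigma)\big|\le\sigma+\mathbb Eh(\Sigma_n-\Sigma)\le\sigma+b/\sqrt n.$$

**Lemma 2.3** *For every real $a$, the function $t\mapsto\mathbb E\operatorname{tr}(Y_t-a)_+^2$ is nondecreasing on $\mathbb R$.*

**Proof:** Let $q$ be the convolution of $y\mapsto(y-a)_+^2$ with a smooth, compactly supported probability density. Then $q'$ is convex and $0\le q''\le2$. By dominated convergence, it suffices to prove that $\mathbb E\Psi(Y_t)$ is nondecreasing, where $\Psi(M)=\operatorname{tr}q(M)$.

For a symmetric $M$ and a vector $z$, let $\psi_{M,z}(s)=\Psi(M+szz^T)$, so that $\psi_{M,z}'(s)=\langle q'(M+szz^T)z,z\rangle$. Let $z_i$ be the coordinates of $z$ in an eigenbasis of $M$. The Daleckii–Krein formulas [11, Section 2.3] give
$$\psi_{M,z}''(0)=\sum_{i,j}q'[\lambda_i,\lambda_j]\,z_i^2z_j^2,\qquad\psi_{M,z}'''(0)=2\sum_{i,j,k}q'[\lambda_i,\lambda_j,\lambda_k]\,z_i^2z_j^2z_k^2,$$
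where the brackets denote divided differences. Second divided differences of a convex function are nonnegative. Since $M$ is arbitrary, $\psi_{M,z}''$ is nondecreasing on $\mathbb R$, with values in $[0,2|z|^4]$.

The matrix $Y_t$ is the value at time one of a Lévy process $Y_t(\cdot)$. For $t\ne0$ this is the compensated process with jumps $tA$ at rate $t^{-2}$, and for $t=0$ it is a Brownian motion. For $t\neq0$ its generator satisfies
$$L_t\Psi(M)=t^{-2}\,\mathbb E\big[\psi(t)-\psi(0)-t\psi'(0)\big]=\mathbb E\int_0^1(1-r)\psi''(rt)\,dr,\qquad\psi=\psi_{M,\phi(X)}.$$
The last expression is also valid for $t=0$. Thus $L_t\Psi(M)$ is bounded and continuous in $M$, and nondecreasing in $t$.

For $t'<t$, take the two processes independent and put $M_s=Y_t(s)+Y_{t'}(1-s)$. The function $\Psi$ has quadratic growth and the processes have all moments, so Dynkin's formula gives
$$\frac d{ds}\mathbb E\Psi(M_s)=\mathbb E\big[L_t\Psi(M_s)-L_{t'}\Psi(M_s)\big]\ge0.$$
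Integrating over $[0,1]$ completes the proof. ∎

### 2.2 From traces to extreme eigenvalues

Let $v=\|\mathbb EA^2\|=\sup_{|u|=1}\mathbb E|\phi|^2\langle\phi,u\rangle^2$, and note that $\sigma^2\le v\le b\|\Sigma\|$.

**Lemma 2.4** *Let $t\ge0$, $\mu=\mathbb E\lambda_1(Y_t)$ and $\kappa=tb$. Then $\operatorname{var}\lambda_1(Y_t)\le\sigma^2+2\kappa\mu$, and for $k\le d$ and $x>0$,*
$$\Pr\{\lambda_k(Y_t)>\mu+x\}\le\exp\Big(-\frac{kx^2}{2\min\{k\sigma^2,v\}+4\kappa\mu+\kappa x}\Big).$$

**Proof:** By Ky Fan's principle,
$$Z:=\sum_{j\le k}\lambda_j(Y_t)=\sup_Q\operatorname{tr}(QY_t),$$
where $Q$ ranges over the orthogonal projections of rank $k$, or over a countable dense set of them. Since $\mathbb EZ\le k\mu$, the event in question implies $Z>\mathbb EZ+kx$.

Whatever the value of $k$, we have $0\le\operatorname{tr}(QA)=|Q\phi(X)|^2\le b$. The function $|Q\phi|^2$ is a sum of $k$ members of $F$, so $\mathbb E|Q\phi|^4\le k^2\sigma^2$. Moreover,
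$$\mathbb E|Q\phi|^4\le\mathbb E|\phi|^2|Q\phi|^2=\operatorname{tr}(Q\,\mathbb EA^2)\le kv.$$
Put $w=k\min\{k\sigma^2,v\}$. If $t=0$, then $Z$ is the supremum of a Gaussian process with variances at most $w$, and both claims follow from Gaussian concentration.

If $t>0$, let $\delta_1,\dots,\delta_J$ be independent Bernoulli variables of mean $1/(t^2J)$, independent of the sample. As $J\to\infty$, the matrices $t\sum_{i\le J}\delta_iA_i-\Sigma/t$ converge in distribution to $Y_t$, with bounded second moments. Theorem 1.2 applies to the corresponding suprema with parameters $w$ and $\kappa$. Their expectations converge to $\mathbb EZ$, so its conclusions pass to $Z$. Take $y=kx$ for the tail bound, and $k=1$ for the variance. ∎

**Lemma 2.5** *Let $t\ge0$ and $0<\alpha\le1$. The quantity*
$$(1+\alpha)\mathbb E\lambda_1(Y_t)+C\sigma\sqrt{\log(e/\alpha)}+Ctb/\alpha$$
*is an upper bound on $\mathbb E\lambda_1(Y_{t'})$ for every $t'\le t$, and on $\mathbb E\|Y_{t'}\|$ for every $|t'|\le t$.*

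**Proof:** Keep the notation of Lemma 2.4, and note that $\mu\ge0$. Set
$$\ell=\log(ev/\sigma^2)\ge1,\qquad\rho=\sigma\sqrt\ell+\sqrt{\kappa\mu}+\kappa.$$
Since $k/\min\{k\sigma^2,v\}\ge\frac12(\sigma^{-2}+k/v)$, Lemma 2.4 implies
$$\Pr\{\lambda_k(Y_t)>\mu+x\}\le e^{-x^2/(12\sigma^2)}e^{-kx^2/(12v)}+e^{-kx^2/(12\kappa\mu)}+e^{-kx/(3\kappa)},$$
where terms with a vanishing denominator are omitted.

Take $x=y\rho$ with $y\ge6$, and sum over $k\ge1$. The first terms contribute at most
$$\frac{12v}{x^2}e^{-x^2/(12\sigma^2)}\le e^{\ell(1-y^2/12)}\le e^{-y/3}.$$
Each of the other two sums is at most $\sum_ke^{-ky/3}\le2e^{-y/3}$. Therefore
$$\mathbb E\operatorname{tr}(Y_t-\mu-6\rho)_+^2\le\rho^2\int_6^\infty2(y-6)\cdot5e^{-y/3}\,dy\le13\rho^2.$$
By Lemma 2.3, $\mathbb E(\lambda_1(Y_{t'})-\mu-6\rho)_+^2\le13\rho^2$ for every $t'\le t$. When $|t'|\le t$, this applies to both $t'$ and $-t'$. Hence
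$$\mathbb E\lambda_1(Y_{t'})\le\mu+12\rho\quad(t'\le t),\qquad(\mathbb E\|Y_{t'}\|^2)^{1/2}\le\mu+12\rho\quad(|t'|\le t).\tag{2.3}$$

It remains to eliminate $v$. Since $v=\|\mathbb EY_t^2\|\le\mathbb E\|Y_t\|^2$, (2.3) itself gives $\sqrt v\le\mu+12\rho$. Put $\eta=\alpha/48$. The inequality $\log y\le y-1$ shows that $\ell\le\eta^2v/\sigma^2+2\log(1/\eta)$. Together with $\sqrt{\kappa\mu}\le\eta\mu+\kappa/\eta$, this yields
$$\rho\le2\eta\mu+12\eta\rho+\sigma\sqrt{2\log(1/\eta)}+2\kappa/\eta.$$
As $12\eta\le1/4$, we obtain $12\rho\le\alpha\mu+C\sigma\sqrt{\log(e/\alpha)}+C\kappa/\alpha$. Substitute this in (2.3). ∎

**Proof:** *(of Theorem 2.1)* For (2.1), apply Lemma 2.5 with $t=m^{-1/2}$, and with $t'=n^{-1/2}$ or $t'=0$. By Lemma 2.2, returning to fixed sample sizes costs at most $3(\sigma+b/\sqrt m)$.

For (2.2), take $t=0$ and $t'=-n^{-1/2}$. The cost in Lemma 2.2 is now at most $2\sigma$, because $\lambda_1(\Sigma-\Sigma_n)\le\|\Sigma\|$. ∎

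### 2.3 Covariance estimation

Theorem 2.1 turns a crude upper bound at one sample size into a two-sided bound at all larger ones.

**Corollary 2.6** *For all $m\le n$,*
$$\mathbb E\|\Sigma_n-\Sigma\|\le C\sqrt{\frac mn}\Big(\mathbb E\|\Sigma_m\|+\frac bm\Big).$$

**Proof:** Take $\alpha=1$ in (2.1). Both $\xi_m^+$ and $\|\Sigma\|$ are at most $\mathbb E\|\Sigma_m\|$, and $\sigma\le\sqrt{b\|\Sigma\|}\le\sqrt m\|\Sigma\|+b/\sqrt m$. ∎

Consider the setting studied by Vershynin [17]:
$$\Sigma=I,\qquad|\phi|\le K\sqrt d,\qquad\sup_{|u|=1}\mathbb E|\langle\phi,u\rangle|^p\le L^p.\tag{2.4}$$
Tikhomirov [15] proved an error bound of order $\sqrt{d/n}$ for $p>4$, and of order $(d/n)^{1-2/p}\log^4(n/d)$ for $2<p\le4$. The first rate in fact holds throughout.

**Corollary 2.7** *If (2.4) holds for some $p>2$, then for every $n\ge2d$,*
$$\mathbb E\|\Sigma_n-I\|\le C_p(K^2+L^2)\sqrt{d/n},$$
*where $C_p$ depends only on $p$.*

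**Proof:** The case $d=1$ is a variance computation, so let $d\ge2$. Note that $K,L\ge1$. Multiplying $\phi(X)$ by an independent random sign, we may assume that it is centered.

For a centered isotropic vector satisfying the moment bound, and $m=2d$, [15, Theorem 1] states that with probability at least $1-1/d$,
$$\|\Sigma_m-I\|\le C_p\Big(\frac1m\max_{i\le m}|\phi(X_i)|^2+L^2\Big).$$
Thus $\|\Sigma_m-I\|$ has a median of at most $C_p(K^2+L^2)$. By Theorem 1.2, its variance is at most $K^2(1+\mathbb E\|\Sigma_m-I\|)$. A mean and a median differ by at most one standard deviation, so $\mathbb E\|\Sigma_m\|\le C_p'(K^2+L^2)$. Now apply Corollary 2.6. ∎

## 3 The critical sample size

We return to subspace classes, for which $\Sigma=I$. Write
$$a(n)=\mathbb E\|P-P_n\|_F,\qquad p(n)=\Pr\{\Pi_n\text{ is an }\epsilon\text{-isomorphism}\}.$$
The sequence $a(n)$ tends to zero and is nonincreasing (see the proof of Lemma 2.2). The next theorem answers the question of the introduction.

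**Theorem 3.1** *Let $F$ be a subspace class, let $0<\epsilon,\theta<1$ and $x\ge\log(e/\theta)$, and suppose that $n\ge Cxn_0/\theta^2$, where $C$ is a suitable absolute constant.*

1. *If $n\le(1-\theta)n_*$, then $p(n)\le e^{-x}$.*
2. *If $n\ge(1+\theta)n_*$, then $p(n)\ge1-e^{-x}$.*

When $n_*/n_0$ is large, the transition therefore takes place in a window of width $O\big(\sqrt{n_*n_0\log(n_*/n_0)}\big)$ around $n_*$. The proof requires only that $a(n)$ cannot stall at the level $\epsilon$.

**Lemma 3.2** *There is an absolute constant $C_1$ such that if $m\ge C_1n_0\log(e/\theta)/\theta^2$ and $a(m)\le(1+\theta/20)\epsilon$, then $a(n)\le(1-\theta/20)\epsilon$ for all $n\ge(1+\theta/2)m$.*

**Proof:** Apply (2.1) with $\alpha=\theta/100$, using $\xi_m^+\le a(m)$, $\sigma^2\le\epsilon^2n_0$ and $b\le\epsilon n_0$. For $C_1$ large enough,
$$a(n)\le\epsilon\sqrt{\frac mn}\left[\Big(1+\frac\theta{100}\Big)\Big(1+\frac\theta{20}\Big)+C\sqrt{\frac{n_0\log(e/\theta)}m}+\frac{Cn_0}{\theta m}\right]\le\epsilon\sqrt{\frac mn}\Big(1+\frac\theta{10}\Big).$$
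Finally, $\sqrt{m/n}\le(1+\theta/2)^{-1/2}\le1-\theta/6$. ∎

**Proof:** *(of Theorem 3.1)* *(1)* We may assume $\theta n\ge2$, so $n_*-1\ge(1+\theta/2)n$. If $a(n)\le(1+\theta/20)\epsilon$, Lemma 3.2 would give $a(n_*-1)<\epsilon$, contrary to the definition of $n_*$. Hence $a(n)>(1+\theta/20)\epsilon$, and Theorem 1.1 applies with $\theta/20$ in place of $\theta$.

*(2)* Let $m=\lfloor n/(1+\theta/2)\rfloor$. Then $m\ge n/2$ and $m\ge n_*$, so $a(m)\le\epsilon$. By Lemma 3.2, $a(n)\le(1-\theta/20)\epsilon$, and Theorem 1.1 applies again. ∎

As an example, sample the edges of a connected graph on $d+1$ vertices in proportion to their effective resistances, as in [13]. The reweighted sample is an $\epsilon$-spectral sparsifier exactly when $\Pi_n$ is an $\epsilon$-isomorphism of a subspace class with $\sigma^2\le b=d$. For fixed $\epsilon$ and any sequence of graphs with $n_*/d\to\infty$, the number of sampled edges needed therefore has a sharp threshold.

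For fixed $\epsilon$ and $n_*$ of the same order as $b$, Theorem 1.1 no longer guarantees a sharp threshold in the accuracy. If one exists for some other reason, it still transfers to the sample size. In the next two statements, limits are taken along a sequence of subspace classes, and $\epsilon$ is fixed.

**Theorem 3.3** *Suppose that $n_*\to\infty$ and $b=O(n_*)$, and that $\|P-P_n\|_F-a(n)\to0$ in probability whenever $n/n_*$ stays bounded away from $0$ and $\infty$. Then for every $0<\theta<1$,*
$$p(\lfloor(1-\theta)n_*\rfloor)\to0,\qquad p(\lceil(1+\theta)n_*\rceil)\to1.$$

The following version of (2.1), proved in the appendix, replaces Lemma 3.2.

**Lemma 3.4** *If $n\ge m\to\infty$, $b=O(m)$ and $\lambda_1(\Sigma_m-I)\le\epsilon+o_P(1)$, then $\sqrt{n/m}\,\|\Sigma_n-I\|\le\epsilon+o_P(1)$.*

**Proof:** *(of Theorem 3.3)* The second limit follows from Lemma 3.4 with $m=n_*$. For the first, let $m=\lfloor(1-\theta)n_*\rfloor$. It suffices to show that $\liminf a(m)>\epsilon$. Otherwise $a(m)\to\epsilon$ along a subsequence, on which Lemma 3.4 gives $\|\Sigma_{n_*-1}-I\|\le\epsilon\sqrt{1-\theta}+o_P(1)$. But this variable concentrates around $a(n_*-1)>\epsilon$. ∎

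## 4 Subspaces vs. general classes

We first show that Theorem 3.1, unlike Theorem 1.1, depends on the linear structure.

**Theorem 4.1** *For all $0<\epsilon,\delta<1$ and every integer $N$, there is a finite class of functions with values in $[0,5/2]$ and expectation one such that $1/2\le p(n)\le1/2+\delta$ for every $n\le N$.*

**Proof:** Let $X=(z,y_1,\dots,y_M)$ have independent coordinates, where $z$ is uniform on $[-1,1]$, and each $y_j$ equals $1$ with probability $1/3$ and $-1/2$ otherwise. Let $f_j=1+\epsilon(y_j+z/2)$.

Since $f_j\ge1-\epsilon$, the projection is an $\epsilon$-isomorphism exactly when $\max_j\mathbb E_ny_j+\mathbb E_nz/2\le1$. This holds if $\mathbb E_nz\le0$, an event of probability $1/2$. It fails if $\mathbb E_nz>0$ and some $y_j$ equals $1$ at all of the first $N$ sample points. Such a $j$ exists with probability $1-(1-3^{-N})^M$, which exceeds $1-\delta$ for large $M$. ∎

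Here $n_0\le5/(2\epsilon^2)$ regardless of $N$, so the conclusion of Theorem 3.1 fails for every choice of critical value. Any finite nonnegative class can be written as the diagonal of a positive semidefinite random matrix. The example therefore also shows that the theorem does not extend to summands of arbitrary rank that are bounded only in operator norm.

Next, the width $\sqrt{n_*n_0}$ of the window cannot be reduced, so Theorem 3.1 is optimal up to the logarithm.

**Theorem 4.2** *For every $d$ there is a $d$-dimensional subspace for which $R=\lim_{\epsilon\to0}\sqrt{n_*/n_0}$ exists, $R\ge c\sqrt d$, and for every $0<\theta<1$,*
$$\lim_{\epsilon\to0}\big[p(\lceil(1+\theta)n_*\rceil)-p(\lfloor(1-\theta)n_*\rfloor)\big]\le5\theta R.$$

**Proof:** Let $\phi(X)=\sqrt{2d}\,\delta U$, where $\delta$ is uniform on $\{0,1\}$ and $U$ is an independent uniform point of the unit sphere. Then $\Sigma=I$, $b=2d$ and $\sigma^2=6d/(d+2)\le6$.

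Write $A-I=(A-2\delta I)+(2\delta-1)I$. The two terms are uncorrelated, because the first has conditional mean zero given $\delta$. Thus $\sqrt n(\Sigma_n-I)$ converges in distribution to $\Gamma+gI$, where $\Gamma$ is a Gaussian matrix and $g$ is an independent standard Gaussian variable. Set
$$\zeta=\|\Gamma+gI\|=\max\{\lambda_1(\Gamma)+g,\ \lambda_1(-\Gamma)-g\}.$$
Conditioning on $\Gamma$ shows that $\zeta$ has a density bounded by $2/\sqrt{2\pi}<1$. Also $\mathbb E\zeta^2\ge\|\mathbb E(A-I)^2\|=2d-1$, so $\mathbb E\zeta\ge c\sqrt d$ by the equivalence of Gaussian moments.

By uniform integrability, $\sqrt n\,a(n)\to\mathbb E\zeta$. Hence $\epsilon\sqrt{n_*}\to\mathbb E\zeta$ as $\epsilon\to0$, and $R=\mathbb E\zeta/\sigma$. The limit in the statement equals
$$\Pr\big\{\sqrt{1-\theta}\,\mathbb E\zeta<\zeta\le\sqrt{1+\theta}\,\mathbb E\zeta\big\}\le2\theta\,\mathbb E\zeta\le5\theta R.\qquad∎$$

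Both steps of our argument use eigenvalues. We do not know whether Theorem 3.1 has an analogue for subspaces of $L_p$ with $p\ne2$.

## A Appendix: Proofs

**Proof:** *(of Lemma 2.2)* The function $h$ is convex, positively homogeneous and $1$-Lipschitz in the operator norm. Let $D(k)=\mathbb Eh\big(\sum_{i\le k}(A_i-\Sigma)\big)$, with $D(0)=0$. Jensen's inequality shows that $D$ is nondecreasing. A mean of $k+1$ terms is the average of its leave-one-out means, so $D(k)/k$ is nonincreasing. Consequently $|D(k)-D(n)|\le D(n)|k-n|/n$.

With $N$ Poisson of mean $n$,
$$\sqrt n\,Y_{1/\sqrt n}=\sum_{i\le N}(A_i-\Sigma)+(N-n)\Sigma.$$
Since $\mathbb E|N-n|\le\sqrt n$, we get $|\mathbb Eh(Y_{1/\sqrt n})-D(n)/\sqrt n|\le\|\Sigma\|+D(n)/n$, which gives the first inequality. For the second, bound $h$ by the Hilbert–Schmidt norm and use $\mathbb E\|\Sigma_n-\Sigma\|_{HS}^2\le\mathbb E|\phi|^4/n\le b^2/n$. ∎

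**Proof:** *(of Lemma 3.4)* Let $s=m-m^{3/4}$ and $t=s^{-1/2}$. A Poisson variable of mean $s$ is at most $m$ with probability tending to one. Since the $A_i$ are positive semidefinite,
$$\lambda_1(Y_t)/\sqrt m\le\epsilon+o_P(1).\tag{A.1}$$
In Lemma 2.4 we have $\sigma^2\le v\le b=O(m)$ and $\kappa=O(\sqrt m)$. Comparing $\mu$ with a median, the variance bound and (A.1) give $\mu=O(\sqrt m)$. Thus $\lambda_1(Y_t)/\sqrt m$ is bounded in $L_2$, and uniform integrability yields $\limsup\mu/\sqrt m\le\epsilon$.

Fix $\epsilon'>\epsilon$. Then
$$\frac1m\mathbb E\operatorname{tr}(Y_t-\epsilon'\sqrt m)_+^2=\sum_k\int_{\epsilon'}^\infty2(y-\epsilon')\Pr\{\lambda_k(Y_t)>y\sqrt m\}\,dy.$$
Each probability tends to zero by (A.1). By Lemma 2.4, far enough along the sequence, it is at most $e^{-\eta ky}$ for all $k$ and all $y\ge\epsilon'$, with a fixed $\eta>0$. So the expression tends to zero by dominated convergence. Since $\epsilon'>\epsilon$ is arbitrary, Lemma 2.3 and Markov's inequality give
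$$\|Y_{t'}\|/\sqrt m\le\epsilon+o_P(1)\qquad\text{for any sequence with }|t'|\le t.\tag{A.2}$$

Let $s_\pm=n\pm n^{1/2}m^{1/4}$, so that $s_\pm\ge s$. With probability tending to one, Poisson variables $N_\pm$ of means $s_\pm$ satisfy $N_-\le n\le N_+$, and then
$$\sum_{i\le N_-}A_i\preceq n\Sigma_n\preceq\sum_{i\le N_+}A_i.$$
Apply (A.2) with $t'=s_\pm^{-1/2}$. Since $s_\pm/n\to1$ and $|s_\pm-n|=o(\sqrt{mn})$, we obtain $n\|\Sigma_n-I\|\le(\epsilon+o_P(1))\sqrt{mn}$. ∎
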